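# When is a filling buffer virtually infinite? A square root threshold for maximum pressure tracking of fluid solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fluid tracking maximum pressure policy of Weiss controls a multiclass queueing network over a finite horizon. It treats every buffer that is non-empty in the optimal fluid solution as an infinite virtual buffer. We ask whether this is legitimate for a buffer that starts an interval empty and is planned to fill while being served. We give an explicit sufficient condition. For a re-entrant line with at most one such buffer per interval it reads $r<4\lambda(\lambda-1)$, where $\lambda$ is the ratio of planned inflow to planned outflow and $r$ is the number of steps back to the nearest non-empty buffer.

The order $\lambda^2$ is sharp. For every $\lambda$ we construct a very long seven machine line with exponential processing times, a unique fluid solution, ratio at least $\lambda$ and $r\le C\lambda^2$. On this line the asymptotic cost of the policy exceeds the optimum by any prescribed factor, with any prescribed probability below one. The asymptotic optimality theorem for this policy is therefore false without further assumptions. It is restored for all multiclass networks if pressures are computed from the excess of each buffer over its planned level.

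*Keywords:* Multiclass queueing networks, re-entrant lines, infinite virtual buffers, maximum pressure policies, finite horizon control, fluid limits, instability.

## 1 Introduction

Exact control of a large manufacturing system over a finite horizon is out of reach, but its fluid approximation is a separated continuous linear program, which can be solved [10, 14]. The solution divides the horizon into intervals with constant flow rates. The stochastic system must then be made to follow this plan.

Weiss [13] proposed a decentralized way to do so. In each interval, call a buffer *virtual* if its planned level is positive inside the interval, and *standard* otherwise. A standard buffer is represented by its contents, and a virtual buffer by the lag of its output behind the plan. The machines apply the maximum pressure rule of Dai and Lin [3] to these quantities. Unlike the discrete review policies of Maglaras [6], this needs no review periods or safety stocks.

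Theorem 5.1(ii) of [13] asserts that this policy is asymptotically optimal for every multiclass network. The method and its asymptotic optimality appear again in Nazarathy and Weiss [8] and in [15, Chapter 14]. Our statements concern the policy of [13, Definition 4.1]. We have not compared the later versions with it line by line.

The justification for virtual buffers is that a positive fluid level stands for a very large number of items. This does not apply to a buffer that is only beginning to fill. Call a virtual buffer *filling* if its planned level at the start of the interval is zero and its planned outflow is positive. Such a buffer appears whenever the plan starts to build stock at a step that is being served. The proof in [13] invokes continuity to obtain an initial period in which no virtual buffer is empty, and this step does not cover filling buffers. We therefore ask:

> How fast must a buffer fill in order to be treated as infinite?

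One might expect any positive speed to suffice. In fact no fixed speed does. For a filling buffer in a re-entrant line, define its *ratio* $\lambda$ as planned inflow divided by planned outflow, and its *depth* $r$ as the number of steps back to the nearest virtual buffer. For lines with at most one filling buffer per interval we prove the following.

- If $r<4\lambda(\lambda-1)$ for each filling buffer, the policy is asymptotically optimal (Corollary 4.2).
- For an absolute constant $C$ and every $\lambda\ge1$, the policy fails on some line with ratio at least $\lambda$ and depth at most $C\lambda^2$ (Theorem 5.1).

Thus the ratio that guarantees success at depth $r$ is of order $\sqrt r$. Our $C$ is enormous, and we make no claim about failure on lines of practical size.

The positive results use the quadratic Lyapunov function of Tassiulas and Ephremides [12] and Dai and Lin [3]. The counterexample uses alternating starvation of machines, which goes back to Kumar and Seidman [5] and Rybko and Stolyar [9]. The closest earlier work is that of Bramson, D'Auria and Walton [2]. They produce such oscillations under MaxWeight, which ignores downstream queues, and spreading a backlog over many queues to lower its weight is also a feature of their construction. Our policy does include the downstream terms, and the network of residuals would be stable by [3] if its virtual buffers were really inexhaustible. The ordering of queues along a line under back-pressure, which we also use, is familiar from Stolyar [11].

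Section 2 presents the example, and Section 3 defines the policy and its fluid limits. Section 4 proves the sufficient condition for general multiclass networks. Section 5 proves that the policy fails on the example. Section 6 gives a modified policy that needs no condition on filling buffers.

## 2 Example

Fix $\varepsilon=10^{-4}$, an integer $\lambda\ge\varepsilon^{-3}$ and a number $0<\theta<1/4$. Put $n=\lambda^2\varepsilon^{-12}$. Items visit the following buffers in order, from top to bottom, and then leave.

| Buffer | Machine | Rate $\mu_k$ | Planned flow |
|---|---|---|---|
| $0$ (virtual) | E | $\theta$ | $\theta^2$ |
| $0'$ | M1 | $\theta^2$ | $\theta^2$ |
| $1$ (virtual) | A | $2$ | $1-\varepsilon^4$ |
| $2$ | B | $1$ | $1-\varepsilon^4$ |
| $h_1$ (virtual) | M2 | $\lambda$ | $\lambda$ |
| $h_2,\dots,h_{n-1}$ | M3 | $2n\mu_a$ | $\lambda$ |
| $a$ | A | $\lambda\varepsilon^{-11}$ | $\lambda$ |
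| $e$ | E | $\lambda\varepsilon^{-10}$ | $\lambda$ |
| $b$ | B | $\lambda\varepsilon^{-4}$ | $\lambda$ |
| $f$ (virtual) | M4 | $2\mu_b$ | $\nu$ |
| $3$ | A | $2$ | $\nu$ |
| $4$ | E | $1$ | $\nu$ |

Here $\nu=1-\varepsilon^{10}-\theta$. The horizon is $T=1$. The initial fluid level is $\lambda+2$ in buffers $0,1,h_1$ and zero elsewhere.

There are no operating costs. Let $W_k$ be the mean processing time that an item in buffer $k$ still requires from machines B, E, M1 and M2 together. The holding costs are
$$c_k=W_k+L\cdot\mathbf 1\{k\notin\{0,1,h_1,f\}\},\qquad L>0. \tag{2.1}$$

The planned flows keep these four machines fully busy and leave spare capacity at the other three. They also keep empty every buffer that is charged $L$. Under any control, $W'q(t)$ equals $W'q(0)$ minus the total busy time of the four machines. The plan therefore minimizes both parts of the cost at every instant.

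Any optimal control must do the same, and these requirements determine all four flows. So the plan is the unique optimal fluid solution, and its cost $V^*$ does not depend on $L$. It has one interval and one filling buffer, $f$, with ratio $\lambda/\nu>\lambda$ and depth $n+2$.

We describe informally what goes wrong. Any backlog in front of $f$ is spread over about $n$ buffers, so steps $a,e,b$ have very low pressure. They form a gate, which shuts whenever A, E or B has more urgent work. Suppose that the gate has been shut for a while, so that $f$ is empty and far behind its plan.

1. The gate opens. Items rush through $f$ into buffer 3, until the pressure of buffer 3 shuts the gate at A.
2. Machine A processes this batch and neglects buffer 1. Buffer 4 grows and shuts the gate at E.
3. Machine A returns to buffer 1 and moves its backlog to buffer 2, which shuts the gate at B.
4. Machine B clears this backlog at the net rate $\varepsilon^4$, which takes much longer than the entire past.

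The system is then back where it started, on a larger scale. The only purpose of buffers $0,0'$ is to start the first cycle, by occupying E with one long job.

## 3 Preliminaries

### 3.1 The network and its fluid problem

We use the model of [13, Section 4]. Machine $i$ serves the buffers $k\in C_i$, and there are no external arrivals. Almost surely, the average processing time at buffer $k$ converges to $1/\mu_k$, and the fraction of its items routed to $l$ converges to $P_{kl}$. The spectral radius of $P$ is less than one.

With $R=(I-P')\operatorname{diag}(\mu)$, the fluid problem is
$$V^*=\min\int_0^T(\gamma'u+c'q)\,dt,\qquad q(t)=q(0)-\int_0^tRu\,ds,\quad \sum_{k\in C_i}u_k\le1,\quad u,q\ge0. \tag{3.1}$$
Let $(u^*,q)$ be an optimal solution with $u^*$ constant between breakpoints $0=t_0<\dots<t_M=T$.

System $N$ starts with $Nq(0)$ items, and its processing times are divided by $N$. Its queue lengths are $Q^N(t)$, its cumulative time allocations are $T^N(t)$, and its cost is
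$$V^N=N\gamma'T^N(T)+\int_0^Tc'Q^N(t)\,dt.$$

### 3.2 The fluid tracking maximum pressure policy

Given pressures $p^N_k(t)$, a *maximum pressure policy* operates without preemption as follows. A free machine starts an item from a non-empty buffer of largest pressure, provided that this pressure is positive, and otherwise idles. If a pressure rises continuously from zero, the item starts at the instant the rise begins. Ties are broken by a fixed order of the buffers.

In the $m$th interval put $\alpha_k=\mu_ku^*_k$. Let $\tilde P$ be $P$ with the columns of the virtual buffers set to zero, and let $\tilde R=(I-\tilde P')\operatorname{diag}(\mu)$.

**Definition 3.1** ([13, Definition 4.1]). The *residual* $\tilde Q^N_k(t)$ of a standard buffer is $Q^N_k(t)$. The residual of a virtual buffer is $N\alpha_k(t-t_{m-1})$ minus its number of completions since $t_{m-1}$. The *fluid tracking maximum pressure policy* uses the pressures $p^N=\tilde R'\tilde Q^N$.

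### 3.3 Fluid limits

Fix a sample path on which the laws of large numbers hold. The functions $T^N$ are 1-Lipschitz. Hence every subsequence has a further subsequence along which $T^N\to\bar T$ and $Q^N/N\to\bar Q=q(0)-R\bar T$ uniformly. We write $u=d\bar T/dt$. All statements about derivatives are meant almost everywhere.

Every such limit is feasible for (3.1). This gives the lower bound of [13, Theorem 5.1(i)], valid under any policy:
$$\liminf_{N\to\infty} V^N/N\ge V^*. \tag{3.2}$$

**Lemma 3.2** *Consider a fluid limit under a maximum pressure policy, on an interval where $p^N/N$ converges uniformly to a continuous function $p$.*

*(F1) If $p_k<0$ then $u_k=0$.*

*(F2) If $l\in C_i$, $\bar Q_l>0$ and $p_l>0$, then machine $i$ is fully busy, and $u_k=0$ for every $k\in C_i$ with $p_k<p_l$.*

*Consequently, for every $u^*\ge0$ that satisfies the capacity constraints,*
$$p'(u^*-u)\le\sum_{k:\ \bar Q_k=0}p_k^+u_k^*. \tag{3.3}$$

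**Proof.** For large $N$ the strict inequalities hold in system $N$ throughout a fixed neighborhood of the given time. In that neighborhood no item of an excluded buffer is started, and in case (F2) the machine does not idle. An item already in process finishes within time $o(1)$, because the law of large numbers implies that the largest of $O(N)$ unscaled processing times is $o(N)$. This proves (F1) and (F2).

Let $\pi_i$ be the maximum of zero and the pressures of the buffers $l\in C_i$ with $\bar Q_l>0$. By (F1) and (F2), $\sum_{C_i}p_ku_k\ge\pi_i$. The buffers with $\bar Q_l>0$ contribute at most $\pi_i$ to $\sum_{C_i}p_ku^*_k$. Summing over $i$ gives (3.3). ∎

## 4 Asymptotic optimality when buffers fill quickly

For a given interval let $\mathcal F$ be the set of filling buffers. Let $\hat\alpha_k=\alpha_k$ for $k\in\mathcal F$, and $\hat\alpha_k=0$ otherwise. Let $g_k'$ be row $k$ of the matrix
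$$\Gamma=(I-P')(I-\tilde P')^{-1}.$$
Norms are Euclidean.

**Theorem 4.1** *Suppose that in every interval*
$$2\dot q_k+g_k'\hat\alpha>|g_k|\,|\hat\alpha|\qquad\text{for all }k\in\mathcal F. \tag{4.1}$$
*Then under the fluid tracking maximum pressure policy, almost surely, $Q^N/N\to q$ uniformly on $[0,T]$ and $V^N/N\to V^*$.*

**Proof.** It suffices to show that every fluid limit equals the plan. We use induction on the intervals. Assume agreement up to $t_{m-1}$, and measure time from $t_{m-1}$.

Let $X$ be the limit of $\tilde Q^N/N$, and let $Z(t)=\operatorname{diag}(\mu)\int_0^t(u^*-u)\,ds$. Then
$$X=(I-\tilde P')Z,\qquad \bar Q-q=(I-P')Z=\Gamma X,\qquad p=\tilde R'X. \tag{4.2}$$
We have $X\ge0$. For standard buffers this is clear. A virtual buffer with $X_k<0$ has negative pressure, so by (F1) its residual cannot decrease.

Let $\tau$ be the first time at which a buffer with positive initial level is empty in the fluid limit, or the length of the interval if there is no such time. By continuity $\tau>0$.

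An empty standard buffer has $p_k\le0$, and a virtual buffer has $p_k^+u_k^*\le\alpha_kX_k$. So on $(0,\tau)$ only buffers in $\mathcal F$ contribute to the right side of (3.3). By (4.2), one of them is empty exactly when $X(t)/t$ belongs to
$$\mathcal H=\bigcup_{k\in\mathcal F}\{x:\ \dot q_k+g_k'x=0\}.$$
Therefore
$$\tfrac12\tfrac{d}{dt}|X|^2=p'(u^*-u)\le\hat\alpha'X(t)\,\mathbf 1\{X(t)/t\in\mathcal H\}. \tag{4.3}$$

Let $\beta=\sup_{0<t\le\tau}|X(t)|/t$, which is finite because $X$ is Lipschitz and $X(0)=0$. Let $\chi$ be the maximum of zero and the values of $\hat\alpha'x$ on the compact set $\{x\in\mathcal H:|x|\le\beta\}$. Integrating (4.3) gives $|X(t)|^2\le\chi t^2$, so $\beta^2\le\chi$.

Suppose that $\beta>0$. Then some $x\in\mathcal H$ satisfies $|x|^2\le\beta^2\le\hat\alpha'x$, and hence $|x-\hat\alpha/2|\le|\hat\alpha|/2$. For every $k\in\mathcal F$, condition (4.1) now gives
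$$\dot q_k+g_k'x\ \ge\ \dot q_k+\tfrac12g_k'\hat\alpha-\tfrac12|g_k||\hat\alpha|\ >\ 0,$$
which contradicts $x\in\mathcal H$.

Thus $X=Z=0$ and $\bar Q=q$ on $[0,\tau]$. Virtual buffers have positive planned levels inside the interval, so $\tau$ is its full length. ∎

**Corollary 4.2** *Consider a re-entrant line with at most one filling buffer in each interval. If the ratio and depth of each filling buffer satisfy $r<4\lambda(\lambda-1)$, then the conclusions of Theorem 4.1 hold.*

**Proof.** Number the buffers along the line and let $k$ be filling. By (4.2), $Z_k=X_k$ and $Z_{k-1}=X_{k-1}+\dots+X_{k-r}$. Hence $|g_k|^2=r+1$ and $g_k'\hat\alpha=|\hat\alpha|=\alpha_k$. Also $\dot q_k=(\lambda-1)\alpha_k$. Condition (4.1) becomes $2\lambda-1>\sqrt{r+1}$. ∎

## 5 Failure of asymptotic optimality

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For every $\lambda\ge1$ and $0<\eta<1$ there is a re-entrant line with seven machines, independent exponential processing times, positive holding costs and no operating costs, such that:*

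*(i) The optimal fluid solution is unique and has one interval. It has one filling buffer, with ratio at least $\lambda$ and depth at most $C\lambda^2$.*

*(ii) Under the fluid tracking maximum pressure policy,*
$$\mathbb P\Big(\liminf_{N\to\infty}V^N/N\ \ge\ V^*/\eta\Big)\ \ge\ 1-\eta .$$

By enlarging $C$ we may assume that $\lambda$ is an integer and $\lambda\ge\varepsilon^{-3}$. The line of Section 2 then satisfies (i). We prove (ii) for $\theta$ small and $L$ large.

### 5.1 Fluid paths of the example

Run the line at unit speed, with unlimited supply in buffers $0,1,h_1$. A virtual buffer is never served more than one item ahead of its plan, so these three buffers never run out in system $N$. Therefore system $N$ on $[0,1]$ makes the same decisions as this single process on $[0,N]$. Denote the queue lengths of the process by $Q_k(t)$ and its completion counts by $D_k(t)$.

Write the processing times as $\xi_k(j)/\mu_k$, with unit exponentials $\xi_k(j)$ that do not depend on $\theta$. Fix a sample path on which their averages converge to one.

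At time zero buffers $e$ and $4$ are empty. Machine E therefore starts an item of buffer 0, and is occupied until
$$t_\theta=\xi_0(1)/\theta .$$
Item $j+1$ of buffer 0 cannot start before time $j/\theta^2$. So the later items of buffer 0 that are started by time $t$ take total time at most
$$\theta t\cdot\sup_{j\ge1}\frac{\xi_0(2)+\dots+\xi_0(j+1)}{j}. \tag{5.1}$$

Let $K=3\varepsilon^{-4}$. Take any sequence of pairs $(\theta,t)$ with $\theta\to0$ and $t\ge t_\theta$. Divide time and space by $t$, and omit buffers $0,0'$. We call a subsequential uniform limit on $0\le s\le K$ a *fluid path*. As in Section 3.3, such limits exist.

We use the notation $X,p,u,\bar T$ for a fluid path, and put $\bar D_k=\mu_k\bar T_k$. We have $X(0)=0$, and $\nu=1-\varepsilon^{10}$ in the limit. The proof of Lemma 3.2 shows that (F1) holds everywhere and that (F2) holds at machines other than E. By (5.1), (F2) also holds at E for $s>1$.

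Define
$$\ell=X_1+X_2=(1-\varepsilon^4)s-\bar D_2,\qquad d=X_1-X_2,\qquad \sigma=X_3-X_4 .$$
Then $p_1=2d$, $p_2=X_2$, $p_3=2\sigma$ and $p_4=X_4$. The dynamics are
$$\begin{aligned}
\dot X_1&=1-\varepsilon^4-2u_1, &\qquad \dot X_2&=2u_1-u_2,\\
\dot X_3&=\mu_fu_f-2u_3, & \dot X_4&=2u_3-u_4 .
\end{aligned}\tag{5.2}$$

**Lemma 5.2** *Every fluid path has the following properties.*

*(a) All pressures and residuals are non-negative. Also $\bar T_a(s)\le\varepsilon^{11}s$ and $\bar T_e(s)\le\varepsilon^{10}s$.*

*(b) $X_b\le X_e\le\varepsilon^{12}s$, and*
$$p_a\le\varepsilon s,\qquad p_e\le\varepsilon^2s,\qquad p_b\le\varepsilon^8s .$$
*If $\bar D_b(s)\le s$, then one of these three pressures is at least one sixth of its bound.*

*(c) If $\bar D_b(s)<s/4$, then $\bar D_f(s)=\bar D_b(s)$.*

*(d) Where $d+\sigma>0$, we have $\dot d+\dot\sigma\le\mu_fu_f-1+4u_a$.*

*(e) The function $\Phi=\min(X_2+X_4,\ \ell/2)$ satisfies $\dot\Phi\ge-\varepsilon^4-2u_a$.*

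**Proof.** (a) In a line, $p_k$ can decrease only through service at $k$. By (F1) it stays non-negative. So the residuals are non-negative, and are non-increasing along each segment that starts at a virtual buffer. In particular $\bar D_e\le\bar D_a\le\lambda s$, which gives the bounds on $\bar T_a$ and $\bar T_e$.

(b) Let $y_1\ge\dots\ge y_n$ be the residuals of $h_1,\dots,h_{n-1},a$, and let $v_1,\dots,v_n$ be their output rates. Then
$$y_1+\dots+y_n+X_e+X_b=\lambda s-\bar D_b. \tag{5.3}$$
Put $G=\sum_{j=2}^{n-1}(j-1)(n-j)(y_j-y_{j+1})$. If $G>0$ then M3 is fully busy, and summation by parts gives
$$\dot G=(n-2)(v_1+v_n)-2\sum_{j=2}^{n-1}v_j\le 2n\mu_a-4n\mu_a<0 .$$
Hence $G\equiv0$ and $y_2=\dots=y_n=X_a$. By (5.3),
$$X_b\le X_e\le X_a\le\bar y,\qquad\text{where }\ \bar y=\lambda s/n=\varepsilon^{12}s/\lambda .$$
The bounds on the three pressures are $\mu_a\bar y$, $\mu_e\bar y$ and $\mu_b\bar y$.

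When $y_1>y_2$, machine M2 is fully busy and $\dot y_1=0$. Therefore $y_1\le\bar y$ as well. If $\bar D_b\le s$, then (5.3) gives $(n+1)X_a\ge(\lambda-1)s-\bar y$, so $X_a\ge\bar y/2$. Since $X_a=p_a/\mu_a+p_e/\mu_e+p_b/\mu_b$, one of these terms is at least $\bar y/6$.

(c) If both $\bar Q_f=\bar D_b-\bar D_f$ and $X_f-X_3$ are positive, then $u_f=1$ and both are decreasing. Their minimum is therefore identically zero. When $\bar D_b<s/4$ we have $X_f-X_3\ge\nu s-2\bar D_f>0$, so $\bar Q_f=0$.

(d) Here A is fully busy, so $u_1+u_3=1-u_a$. By (5.2), $\dot d+\dot\sigma\le\mu_fu_f+3-4(u_1+u_3)$.

(e) We always have $\dot\ell\ge-\varepsilon^4$. If $X_2+X_4<\ell/2$, then $d>0$ and A is fully busy. In that case
$$\dot X_2+\dot X_4=2(1-u_a)-u_2-u_4\ge-2u_a .\qquad ∎$$

### 5.2 One cycle

**Lemma 5.3** *Suppose that a fluid path satisfies $\bar D_b(1)\le\varepsilon^3$ and $\ell(1)\le4\varepsilon^8$. Then $X_2\ge2\varepsilon^8$ on $[2,3]$, and there is a time $s_3\in[3,K]$ with*
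$$\bar D_b(s_3)<\varepsilon^3s_3,\qquad \ell(s_3)<4\varepsilon^8s_3 .$$

**Proof.** *Step 1: little passes the gate.* We show that
$$\bar D_b\le7\varepsilon\quad\text{on }[1,1+\varepsilon]. \tag{5.4}$$
On this interval $\bar D_3\le\varepsilon^3+2\varepsilon$, and always $\sigma\ge\bar D_f-2\bar D_3$. Suppose that $6\varepsilon\le\bar D_b<1/4$. Then Lemma 5.2(b,c) gives $p_3>3\varepsilon>p_a$, so $u_a=0$. Thus after reaching $6\varepsilon$, $\bar D_b$ can grow only by the contents of $e$ and $b$, which total at most $4\varepsilon^{12}$. This proves (5.4).

Since $\lambda\ge\varepsilon^{-3}$, it follows that $\bar T_b(1+\varepsilon)\le7\varepsilon^8$.

*Step 2: a batch forms.* We show that $\sigma(s_0)\ge\varepsilon/12$ for some $s_0\in[1,1+\varepsilon^3]$. Suppose not. On this interval $d\le\ell\le2\varepsilon^3$ and $X_4\le3\varepsilon^3$. By Lemma 5.2(b), at each time one of the following holds:

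- $p_a\ge\varepsilon/6>\max(p_1,p_3)$, so $u_a=1$;
- $p_e\ge\varepsilon^2/6>p_4$, so $u_e=1$;
- $p_b>0$, so $u_2+u_b=1$.

In every case $u_2\ge1-u_a-u_e-u_b$. Integrating $\dot\ell=1-\varepsilon^4-u_2$ gives
$$\ell(1+\varepsilon^3)\le4\varepsilon^8-\varepsilon^7+2\varepsilon^{11}+2\varepsilon^{10}+7\varepsilon^8<0,$$
which is impossible.

*Step 3: the batch delays buffer 1.* Put $s_1=s_0+\varepsilon/100$. We have $\dot\sigma\ge-4$, $\dot d\le2$ and $d(s_0)\le2\varepsilon^3$. Hence $\sigma>d$ on $[s_0,s_1]$, so $u_1=0$ and $u_3=1-u_a$ there. By (5.2),
$$\ell(s_1)\ge X_1(s_1)\ge(1-\varepsilon^4)\varepsilon/100,\qquad X_4(s_1)\ge\varepsilon/100-4\varepsilon^{11}.$$
Thus $\Phi(s_1)\ge\varepsilon/250$. Lemma 5.2(a,e) now gives
$$\Phi\ge\varepsilon/300\quad\text{on }[s_1,2]. \tag{5.5}$$

*Step 4: the gate stays shut while A catches up.* Divide $[s_1,2]$ into at most $1200/\varepsilon$ intervals of length at most $\varepsilon/1200$. Both $X_2$ and $X_4$ decrease at rate at most one. By (5.5), on each of these intervals one of them is at least $\varepsilon/1200>2\varepsilon^2$ throughout.

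By Lemma 5.2(b), either $u_b=0$ throughout that interval or $u_e=0$ throughout it. In both cases $\bar D_b$ grows there by at most $2\varepsilon^{12}$. Hence
$$\bar D_b(2)-\bar D_b(s_1)\le\varepsilon,\qquad \bar D_b(2)\le8\varepsilon,$$
and $\bar D_f=\bar D_b$ on $[1,2]$.

At $s_1$ we have $d+\sigma\le\ell+\bar D_b\le9\varepsilon$. If $d+\sigma$ were positive on all of $[s_1,2]$, Lemma 5.2(d) would bound its value at time 2 by $10\varepsilon-(1-\varepsilon)+8\varepsilon^{11}<0$. So $d=\sigma=0$ at some $s_2\in[s_1,2]$. By (5.5),
$$X_2(s_2)=\ell(s_2)/2\ge\varepsilon/300 .$$

*Step 5: the long wait.* Let $s_3$ be the first time after $s_2$ at which $X_2(s)=\varepsilon^8s$. Until then $p_2>p_b$. So $u_2=1$ and $\dot\ell=-\varepsilon^4$, while $\bar D_f=\bar D_b$ is constant. Since $\ell(s_2)\le2$ and $\ell\ge0$, such a time exists and $s_3\le K$.

Lemma 5.2(a,d) gives $d(s_3)\le4\varepsilon^{11}s_3$. Hence
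$$\ell(s_3)=2X_2(s_3)+d(s_3)\le3\varepsilon^8s_3 .$$
Furthermore,
$$\varepsilon/150\le\ell(s_2)=\ell(s_3)+\varepsilon^4(s_3-s_2)\le2\varepsilon^4s_3 ,$$
so $s_3\ge\varepsilon^{-3}/300>3$. In particular $X_2\ge\varepsilon^8s\ge2\varepsilon^8$ on $[2,3]$. Finally,
$$\bar D_b(s_3)\le8\varepsilon\le2400\,\varepsilon^4s_3<\varepsilon^3s_3 .\qquad ∎$$

### 5.3 Proof of Theorem 5.1

Call a time $t$ of the unscaled process *bad* if
$$D_b(t)\le\varepsilon^3t\qquad\text{and}\qquad(1-\varepsilon^4)t-D_2(t)\le4\varepsilon^8t .$$
We claim that on our sample path, for all sufficiently small $\theta$:

1. The time $t_\theta$ is bad.
2. If $t\ge t_\theta$ is bad, then some time in $[3t,Kt]$ is bad, and $\int_{2t}^{3t}Q_2\,ds\ge\varepsilon^8t^2$.

For the first claim, $D_b(t_\theta)=0$ because no item has passed step $e$. Consider any fluid path obtained with $t=t_\theta$. On $[0,1]$ it has $u_b=u_f=0$, so Lemma 5.2(a,d) gives $d\le4\varepsilon^{11}$. When $X_2>0$ we have $u_2=1$ and $\ell$ decreases. When $X_2=0$ we have $\ell=d$. Thus $\ell(1)\le4\varepsilon^{11}<4\varepsilon^8$ for every such path, which proves the claim.

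If the second claim were false, it would fail along a sequence of pairs $(\theta,t)$ with $\theta\to0$ and $t\ge t_\theta$ bad. A fluid path obtained from this sequence satisfies the hypotheses of Lemma 5.3. The conclusions of that lemma hold with a margin. By uniform convergence, the claim then holds far enough along the subsequence, a contradiction.

For small $\theta$ we therefore have an infinite sequence of bad times whose successive ratios lie in $[3,K]$. For every large $N$, one of them lies in $[N/(3K),N/3]$. Consequently
$$\liminf_{N\to\infty}\frac1N\int_0^1Q^N_2(t)\,dt=\liminf_{N\to\infty}\frac1{N^2}\int_0^NQ_2(s)\,ds\ \ge\ \frac{\varepsilon^8}{9K^2}. \tag{5.6}$$

On almost every sample path, (5.6) holds for all small $\theta$. Its probability therefore tends to one as $\theta\to0$. Fix $\theta$ so that this probability is at least $1-\eta$.

The plan is also optimal for the holding costs $W$ alone, with the same value $V^*$. Apply (3.2) to that part of the cost (2.1), and (5.6) to the rest. With probability at least $1-\eta$,
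$$\liminf_{N\to\infty}\frac{V^N}{N}\ \ge\ V^*+\frac{L\varepsilon^8}{9K^2}.$$
Neither the policy nor $V^*$ depends on $L$. Taking $L$ large proves (ii). ∎

## 6 Extension to arbitrary fluid solutions

The difficulty came from the right side of (3.3): an empty buffer could have positive pressure. We can exclude this by using the excess over the plan in place of the residual:
$$Y^N(t)=\big(Q^N(t)-Nq(t)\big)^+,\qquad p^N=R'Y^N. \tag{6.1}$$
Each machine still needs only the levels of its own buffers and of those immediately downstream.

Shifting pressures by target levels appears in Huang and Neely [4], and weights that vanish at empty buffers are central in Meyn [7]. Asymptotically optimal tracking policies of other kinds are given in [1, 6]. The purpose of the next theorem is to show that the program of [13] can still be carried out by maximum pressure.

**Theorem 6.1** *For any network of Section 3.1, let $(u^*,q)$ be any feasible solution of (3.1), with $u^*$ measurable. Under the maximum pressure policy with pressures (6.1), almost surely,*
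$$Q^N(t)/N\to q(t),\qquad T^N(t)\to\int_0^tu^*ds,\qquad\text{uniformly on }[0,T].$$
*If the solution is optimal, then $V^N/N\to V^*$ almost surely.*

**Proof.** Take a fluid limit and put $Y=(\bar Q-q)^+$. If $\bar Q_k=0$ then $Y_k=0$, so $p_k\le0$. By (3.3),
$$\tfrac12\tfrac d{dt}|Y|^2=p'(u^*-u)\le0 .$$
Hence $Y\equiv0$ and $\bar Q\le q$.

Let $J(t)=\operatorname{diag}(\mu)\int_0^t(u-u^*)\,ds$. Then $J=(I-P')^{-1}(q-\bar Q)\ge0$.

An item of buffer $k$ starts only when $Q^N_k\ge Nq_k$. As in Lemma 3.2, this implies that $u_k=0$, and so $\dot J_k\le0$, wherever $\bar Q_k<q_k$. On the set where $\bar Q_k=q_k$ we have $\dot J_k=(P'\dot J)_k$ almost everywhere. Together these give
$$(\dot J)^+\le P'(\dot J)^+ .$$
The spectral radius of $P$ is less than one, so $(\dot J)^+=0$. Thus $J\le0$, and hence $J\equiv0$. Every fluid limit equals the plan, which proves the theorem. ∎

## References

[1] Bäuerle, N. (2000) Asymptotic optimality of tracking policies in stochastic networks. *Annals of Applied Probability* 10:1065–1083.

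[2] Bramson, M., D'Auria, B. and Walton, N. (2019) Stability and instability of the MaxWeight policy. arXiv:1909.10825.

[3] Dai, J.G. and Lin, W. (2005) Maximum pressure policies in stochastic processing networks. *Operations Research* 53:197–218.

[4] Huang, L. and Neely, M.J. (2011) Utility optimal scheduling in processing networks. *Performance Evaluation* 68:1002–1021.

[5] Kumar, P.R. and Seidman, T.I. (1990) Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Transactions on Automatic Control* 35:289–298.

[6] Maglaras, C. (2000) Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. *Annals of Applied Probability* 10:897–929.

[7] Meyn, S.P. (2009) Stability and asymptotic optimality of generalized MaxWeight policies. *SIAM J. Control and Optimization* 47:3259–3294.

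[8] Nazarathy, Y. and Weiss, G. (2009) Near optimal control of queueing networks over a finite time horizon. *Annals of Operations Research* 170:233–249.

[9] Rybko, A.N. and Stolyar, A.L. (1992) Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission* 28:199–220.

[10] Shindin, E., Masin, M., Weiss, G. and Zadorojniy, A. (2021) Revised SCLP-simplex algorithm with application to large-scale fluid processing networks. arXiv:2103.04405.

[11] Stolyar, A.L. (2011) Large number of queues in tandem: Scaling properties under back-pressure algorithm. *Queueing Systems* 67:111–126.

[12] Tassiulas, L. and Ephremides, A. (1992) Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37:1936–1948.

[13] Weiss, G. (2005) Finite horizon control of processing networks via fluid approach: Separated continuous linear programs, infinite virtual buffers and maximum pressure policies. Preprint, University of Haifa.

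[14] Weiss, G. (2008) A simplex based algorithm to solve separated continuous linear programs. *Mathematical Programming* 115:151–198.

[15] Weiss, G. (2021) *Scheduling and Control of Queueing Networks*. Cambridge University Press.
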